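# The Optimal Approximation Ratio for Partially Monotone Submodular Maximization with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The monotonicity ratio $m\in[0,1]$ measures how close a submodular function is to being monotone. Under a knapsack constraint, the known approximation and inapproximability results leave a gap at every intermediate value of $m$. We close this gap in the value-oracle model. We define a number $\kappa(m)$ by a variational problem and give a polynomial-time algorithm that achieves $\kappa(m)-\varepsilon$ without knowing $m$. Any ratio above $\kappa(m)$ requires exponentially many queries, even with unit costs. For every $0<m<1$, we prove that $\kappa(m)$ strictly exceeds the best earlier guarantees, including the ratio $m(1-1/e)+(1-m)/e$ of measured continuous greedy. We also prove that $\kappa(m)\le 1-1/e-(1-m)/8$, which answers a question of Mualem and Feldman.

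## 1 INTRODUCTION

Many selection problems in machine learning ask for a set that maximizes a submodular objective within a budget. For monotone objectives, the optimal approximation ratio under such a knapsack constraint is $1-1/e$ (Sviridenko, 2004). For general non-negative objectives, the ratio was recently raised from $0.401$ (Buchbinder and Feldman, 2024) to $4/9$ (Aggarwal and Lu, 2026) and to $2\sqrt3-3$ (Aggarwal and Du, 2026). Chen et al. (2026) then achieved $\chi-\varepsilon$ for a variationally defined constant $\chi\in[0.4641,0.4705]$, with a matching lower bound on partition matroids.

The monotonicity ratio $m$ (Iyer, 2015; Mualem and Feldman, 2022) interpolates between these two settings. Cheng and Tang (2026) derived $m$-dependent guarantees for five greedy algorithms under a knapsack constraint. They also noted that measured continuous greedy (Feldman et al., 2011), followed by rounding, approaches the larger ratio
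$$\alpha(m):=m(1-1/e)+(1-m)/e.$$
The best known guarantee is therefore $\max\{\chi,\alpha(m)\}$.

The known inapproximability results are far from this value. Mualem and Feldman (2022) proved a bound $\rho_{\rm card}(m)$ for a cardinality constraint. It equals $1-1/e$ once $m$ exceeds about $0.56$, and they asked whether this plateau is real. Cheng and Tang (2026) state the bound $\rho_{\rm card}(m)-(1-m)/512$ for a knapsack constraint.

**Our contributions.** We identify the optimal ratio for every $m$. It is the number $\kappa(m)$ of Definition 3.1.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that is not given $m$ and, for every non-negative $m$-monotone submodular $f$ and every knapsack constraint, returns a feasible set with*
$$\mathbb E f(S_{\rm out})\ge(\kappa(m)-\varepsilon)f({\rm OPT}).$$
*Moreover, $\kappa(m)>\max\{\chi,\alpha(m)\}$ for every $0<m<1$.* (Corollary 3.2.1 and Theorem 3.3.)

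**Theorem 1.2.** *For every $m\in[0,1]$ and $\varepsilon>0$, achieving the ratio $\kappa(m)+\varepsilon$ requires $e^{\Omega(n)}$ value queries, even with unit costs. Moreover, $\kappa(m)\le1-1/e-(1-m)/8$.* (Theorems 3.4 and 3.5.)

| Source | Approximation | Inapproximability |
|---|---|---|
| Mualem and Feldman (2022), with rounding | $\alpha(m)$ | $\rho_{\rm card}(m)$ |
| Cheng and Tang (2026), greedy algorithms | at most $\alpha(m)$ | $\rho_{\rm card}(m)-\frac{1-m}{512}$ |
| Chen et al. (2026) | $\chi$ | none for $m>0$ |
| This paper | $\kappa(m)>\max\{\chi,\alpha(m)\}$ | $\kappa(m)\le1-\frac1e-\frac{1-m}{8}$ |

Table 1: Results for a knapsack constraint and $0<m<1$, up to an additive $\varepsilon$.

As with $\chi$, we have no closed form for $\kappa(m)$. The margins by which we prove it exceeds $\chi$ and $\alpha(m)$ are very small and serve to establish strictness. The optimality of $\kappa(m)$ does not depend on them.

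## 2 PRELIMINARIES

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, with $|V|=n$. Given positive costs $c$ and a budget $b$, we maximize $f(S)$ subject to $c(S)\le b$. Let OPT be an optimal set. We access $f$ by value queries and count arithmetic and sampling operations at unit cost.

Following Mualem and Feldman (2022), $f$ is *$m$-monotone* if $f(T)\ge mf(S)$ whenever $S\subseteq T$, that is, if its monotonicity ratio is at least $m$. Likewise, a non-negative function $J$ on a box is $m$-monotone if $J(z')\ge mJ(z)$ whenever $z\le z'$.

A function on a box is *regular* if it has a Lipschitz gradient. A regular function is *DR* if its gradient is coordinatewise non-increasing. Equivalently, all its second partial derivatives are non-positive almost everywhere. Both DR and $m$-monotonicity are preserved by non-negative combinations and by composition with order-preserving affine maps.

The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. It is DR, and a coupling shows that it is $m$-monotone if $f$ is. We write
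$$P:=\{x\in[0,1]^V:\langle c,x\rangle\le b\},\qquad \Lambda:=\max_{x\in P}F(x).$$

## 3 THEORETICAL RESULTS

We first define $\kappa(m)$. We then give a comparison template and the algorithm derived from it, compare $\kappa(m)$ with earlier ratios, and finish with inapproximability.

### 3.1 Priced Tests

The next definition adds prices and partial monotonicity to the balanced tests of Chen et al. (2026).

**Definition 3.1.** A *test* with $k$ blocks consists of rational densities $q\in(0,1)^k$, positive rational prices $\pi_1,\dots,\pi_k$, and a non-negative DR function $J(u,v)$ on $[0,1]^k\times[0,1]^k$ with $J(\mathbf1,\mathbf0)>0$. The function must be *balanced*:
$$(1-q_i)J_{u_i}(w,w)=q_iJ_{v_i}(w,w)\qquad\text{for all } i \text{ and } w\in[0,1]^k.$$
Put $h(w):=J(w,w)$ and
$${\rm gap}(J):=\frac{\max\{h(w):\langle\pi,w\rangle\le\langle\pi,q\rangle\}}{J(\mathbf1,\mathbf0)}.$$
Then $\kappa(m)$ is the infimum of ${\rm gap}(J)$ over all tests, with any number of blocks, in which $J$ is $m$-monotone.

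Think of block $i$ as having total cost $\pi_i$, with a hidden $q_i$ fraction of its elements in the optimum. The variables $u_i$ and $v_i$ are the selected fractions of its optimal and non-optimal elements. Off the diagonal $u=v$, we write $w_i:=q_iu_i+(1-q_i)v_i$ for the block mean. Every differentiable function of the block means is balanced. Balance is equivalent to
$$J_{u_i}(w,w)=q_i\,\partial_ih(w),\qquad J_{v_i}(w,w)=(1-q_i)\,\partial_ih(w).\tag{1}$$

### 3.2 Comparison Template and Algorithm

**Theorem 3.2.** *Fix $m<1$ and $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. For every $m$-monotone instance and every $x\in P$, there are a random vector $y_x\in[0,1]^V$ with $\langle c,y_x\rangle\le(1+\varepsilon)b$ and a vector $g_x$ such that*
$$\mathbb EF(y_x)\ge\kappa(m)F(o)-\langle g_x,o-x\rangle-8\varepsilon\Lambda\qquad\text{for all }o\in P.\tag{2}$$
*In polynomial time and with $O(n)$ queries, one can sample $y_x$ and an unbiased estimate $\hat g_x$ of $g_x$ with $\|\hat g_x\|_\infty=O(\max_Sf(S))$. The implied constants depend only on $m$ and $\varepsilon$.*

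*Proof sketch.* We compress $(f,x,o)$ into a profile in a bounded number of variables. A profile satisfying certain linear conditions can be turned into an $m$-monotone test, so it has an affordable point of large value. A separation argument converts this implication into a single inequality, whose multipliers define $g_x$. The full proof is in Appendix C. ☐

**Algorithm 1** Seeded Comparison Ascent

```
for every feasible Y with |Y| ≤ ε^(-4) do
    record Y;  b' ← b − c(Y);  V' ← {e ∉ Y : c(e) ≤ ε³b'};
    let P' be the polytope of the instance (V', f(Y ∪ ·), c, b');
    x ← 0;
    repeat L = Θ(n⁴) times
        sample y_x and ĝ_x for this instance;
        sample R ⊆ V' with independent marginals (1 − 2ε)y_x;
        if c(R) ≤ b' then record Y ∪ R;
        x ← projection of x + η·ĝ_x onto P';
return the best recorded set;
```

**Corollary 3.2.1.** *Algorithm 1 achieves the ratio $\kappa(m)-17\varepsilon$. A single polynomial-time algorithm achieves $\kappa(m)-18\varepsilon$ for all $m\in[0,1]$ simultaneously.*

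Appendix D gives the step size $\eta$ and the proof.

### 3.3 Comparison with Earlier Ratios

**Theorem 3.3.** *We have $\kappa(m)\ge\max\{\chi,\alpha(m)\}$ for all $m\in[0,1]$, and the inequality is strict for $0<m<1$.*

*Proof sketch.* The bound $\alpha(m)$ can be nearly tight only if blocks of density near one damage the optimum. Such damage forces the objective to keep growing far beyond the budget, and $m$-monotonicity converts this growth into a gain within the budget. For $\chi$, partial monotonicity leaves room to subtract a supermodular term from a test while keeping it non-negative. The full proof is in Appendix E. ☐

### 3.4 Inapproximability Results

**Theorem 3.4.** *For all $m\in[0,1]$ and $\varepsilon>0$, every randomized $(\kappa(m)+\varepsilon)$-approximation for $m$-monotone submodular maximization with a cardinality constraint needs $e^{\Omega(n)}$ queries on some arbitrarily large instances.*

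**Theorem 3.5.** *For all $m\in[0,1]$, we have $\kappa(m)\le1-1/e-(1-m)/8$. For $m\le0.458$, we have*
$$\kappa(m)\le1-1/e-(1-e^{-1/2})^2(1-m)\le0.4774+0.1549m.$$

The proofs are in Appendices F and G. Appendix G also checks that these explicit bounds improve on $\rho_{\rm card}(m)-(1-m)/512$ for every $m<1$.

## 4 DISCUSSION

Our algorithm allows arbitrary costs, while our lower bound uses unit costs. Knapsack and cardinality constraints therefore have the same approximation threshold for every $m$. In particular, the strict separation between them asserted in Appendix I of Cheng and Tang (2026) does not hold, although the numerical bound stated there follows from ours.

The results concern approximability, and we report no experiments. Algorithm 1 enumerates many seeds, and its constants come from a compactness argument that gives no bound on their size. Greedy algorithms remain the practical choice.

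## 5 CONCLUSIONS

The optimal ratio for $m$-monotone submodular maximization with a knapsack constraint is $\kappa(m)$. Its distance from $1-1/e$ is linear in $1-m$:
$$\tfrac18(1-m)\le1-1/e-\kappa(m)\le(1-2/e)(1-m).$$
Sharper numerical estimates of $\kappa(m)$ remain open.

# Supplementary Materials

## A Discussions on Technical Distinctions

The closest work is Chen et al. (2026), which treats $m=0$, and we claim no improvement at that endpoint. Balanced tests, their use in lower bounds, and their duality with comparison inequalities are due to them. So is the plan of rounding large coordinates, scaling small ones jointly with two tables, and averaging over omitted ranges.

Two further requirements arise here. Their tests restrict $w$ to $w\le q$, whereas one knapsack lets an algorithm move budget between blocks, so our comparison depends on the costs of the blocks. Also, $m$-monotonicity must survive each construction on the entire domain, including points far beyond the budget. Lemma C.3 meets both requirements. The strict inequalities of Theorem 3.3 need separate arguments.

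Inequalities of the form (2) were developed by Pedramfar and Aggarwal (2024), Aggarwal and Lu (2026), and Aggarwal and Du (2026). The last paper also uses the greedy minorant of Lemma B.1(c). Our rounding follows Kulik et al. (2013), and our smoothing follows Vondrák (2013). The instance in Appendix G modifies those of Oveis Gharan and Vondrák (2011) and Mualem and Feldman (2022). It uses a nearly free block as in Qi (2022) and a hyperedge term as in Feldman and Kuhnle (2026).

## B Useful Lemmas

The following facts are standard.

**Lemma B.1.** *Let $J$ be non-negative and DR on $[0,1]^N$, and let $\lambda\in[0,1]$.*

*(a) $J$ is concave along non-negative directions. Hence $J(\lambda z)\ge\lambda J(z)$. Also, $\langle\nabla J(z),r\rangle\ge-J(z)/L$ if $r\ge0$, $L>0$ and $z+Lr\le\mathbf1$.*

*(b) $J((1-\lambda)z+\lambda z')\ge(1-\lambda)^2J(z)$ for all $z,z'$.*

*(c) Order the coordinates, let $J_i$ be the value at the indicator of the first $i$, and put $\gamma_i:=J_i-J_{i-1}$. Then $J(z)\ge J(\mathbf0)+\langle\gamma,z\rangle$ for all $z$. If $\tau\ge x_1\ge\dots\ge x_N\ge0$, then $\langle\gamma,x\rangle\ge-\tau J(\mathbf0)$.*

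*(d) $J(z)\ge\int_0^1J(\mathbf1_{\{i:z_i>\theta\}})\,d\theta$.*

*Proof.* Part (a) follows from the monotone gradient and non-negativity. For (b), move the increasing coordinates first and the decreasing ones second, applying concavity each time.

For (c), raise the coordinates from $0$ to $z$ in order. Step $i$ gains at least what it would gain if all earlier coordinates were $1$, which is at least $z_i\gamma_i$ by concavity. With $x_{N+1}:=0$, we also have $\langle\gamma,x\rangle=\sum_i(x_i-x_{i+1})J_i-x_1J_0$. Part (d) is (c) for the order of decreasing $z_i$. ☐

**Lemma B.2.** *For every $\eta\in(0,1)$, there is a smooth non-increasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|r\psi'(r)|\le\eta$ and $|r^2\psi''(r)|\le\eta$.*

*Proof.* Let $\psi_0$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $\psi(r)=\psi_0(\ln(\eta/r)/L)$ with $L$ large. ☐

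## C Proof of Theorem 3.2

All vectors $g$ below are linear in $f$, so we scale $f$ to have $\Lambda=1$. (If $\Lambda=0$, then $f=0$.) Fix parameters $k\ge1$, $T\ge2$ and $\tau$, to be chosen in Section C.3, with
$$q_i:=(1-\varepsilon)^i\ \ (1\le i\le k),\qquad M:=T+1+1/q_k,\qquad0<\tau\le\frac{\varepsilon}{2TM}.$$

### C.1 Profiles

Let $x,o\in P$. Define $V_0:=\{e:x_e\le\tau\}$ and $V_i:=\{e:q_i<x_e\le q_i/(1-\varepsilon)\}$ for $1\le i\le k$. The remaining elements, those with $\tau<x_e\le q_k$, are *omitted*. Let $x^0,o^0$ be the restrictions of $x,o$ to $V_0$. For $e\in V_i$ with $i\ge1$, put $\hat o_e:=q_io_e/x_e\in[(1-\varepsilon)o_e,o_e]$.

Let $\xi_0,\dots,\xi_k$ be independent, each an average of five independent uniform variables on $[1/4,3/4]$. Their density is $C^3$. Put $\omega:=1-\varepsilon\xi_0$. For $a=(u,v)\in[0,1]^{2k}$ and $t\in[0,T]$, define the random point $y=y(a,t)$ by
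$$y_e:=\begin{cases}(1-\varepsilon)\big(\hat o_eu_i+(1-\hat o_e)v_i\big)+\varepsilon q_i\xi_i,&e\in V_i,\ i\ge1,\\ \omega\big((1-\varepsilon)t+\varepsilon\big)x_e,&e\in V_0,\\0,&e\text{ omitted.}\end{cases}$$
When $u=v$, this point does not depend on $o$. We always have $y\le\bar y:=\mathbf1_{V_1\cup\dots\cup V_k}+Tx^0$.

Let $\Delta(y):=F(y+(1-\varepsilon)o^0)-F(y)$. The *profile* of $(f,x,o)$ is the triple
$$A(a,t):=\mathbb EF(y),\qquad D(a,t):=\mathbb E[\omega\Delta(y)],\qquad d:=\Delta(\bar y).$$
For any such triple, write $H(a,t,p):=A(a,t)+pD(a,t)$ for $p\in[0,1]$, and $H^*:=H((\mathbf1,\mathbf0),0,1)$.

**Lemma C.1.** *There are constants $C=C(\varepsilon,k)\ge1$ and $C'=C'(\varepsilon,k,T)$ such that every profile satisfies:*

- *(P1) $H$ is non-negative, DR and $m$-monotone, and $H_t\ge-1/T$.*
- *(P2) $(1-\varepsilon/2)d\le D\le1$, $\ \|\nabla_aD\|_\infty\le C(2-d)$, and $|D_t|\le C(2-d)/(1+t)$.*
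- *(P3) $|d|\le C'$. The values, gradients and gradient Lipschitz constants of $A$, $D$ and $A_t$ are bounded by $C'$.*

*Moreover, $H^*\ge(1-5\varepsilon)F(o')$, where $o'$ is $o$ with the omitted coordinates set to zero.*

*Proof.* Every point $z\le\bar y+o$ of the cube has $z/M\in P$. Hence $F(z)\le M$ by Lemma B.1(a).

(P1) We have $H=\mathbb E[(1-p\omega)F(y)+p\omega F(y+(1-\varepsilon)o^0)]$. This is non-negative and DR in $(a,t)$. Also $H_p=D$ is non-increasing, because $\Delta$ is. Thus $H$ is DR. Coupling the choices made with probability $p\omega$ shows that $H$ is $m$-monotone. Both $y$ and $y+(1-\varepsilon)o^0$ stay in the cube after adding $TMx^0$. Lemma B.1(a) gives $\langle\nabla F,x^0\rangle\ge-1/T$ at both points, so $H_t\ge-1/T$.

(P2) We have $d\le\Delta(y)\le\Delta(\mathbf0)\le1$. This gives the bounds on $D$, and also $|\Delta(y)|\le2-d$. On functions of $y$,
$$\partial_{u_i}+\partial_{v_i}=\frac{1-\varepsilon}{\varepsilon q_i}\,\partial_{\xi_i},\qquad\partial_t=-\frac{(1-\varepsilon)\omega}{\varepsilon((1-\varepsilon)t+\varepsilon)}\,\partial_{\xi_0}.\tag{3}$$
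Integration by parts against the density of $\xi$ gives the required bounds for $D_t$ and $D_{u_i}+D_{v_i}$, with a constant independent of $T$. The last two summands are both non-positive, so each obeys the same bound.

(P3) Let $\beta\ge0$ be a fixed $C^2$ function with compact support in $(0,1)$, and let $z\in\{\mathbf0,(1-\varepsilon)o^0\}$. Consider
$$\int\beta(\xi_0)\,\mathbb E_{\xi_1,\dots,\xi_k}F(y+z)\,d\xi_0.$$
All its second partial derivatives in $(a,t)$ are non-positive. Each is therefore dominated in absolute value by a second derivative along the directions in (3), which two integrations by parts bound by $O(M)$. Its values are $O(M)$, and so its gradient is bounded too.

Now $A$ is such a function, and $D$ is a difference of two. One integration by parts writes $((1-\varepsilon)t+\varepsilon)A_t$ in the same form with a signed weight, which is a difference of two admissible weights. Together with $|d|\le M$, this proves (P3).

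Finally, at $a=(\mathbf1,\mathbf0)$ and $t=0$, the point $y+(1-\varepsilon)o^0$ lies between $(1-2\varepsilon)o'$ and $(1-2\varepsilon)o'+2\varepsilon\mathbf1$. Lemma B.1(b) gives $H^*\ge(1-\varepsilon)(1-2\varepsilon)^2F(o')$. ☐

Let $\mathcal K$ be the set of all triples satisfying (P1)–(P3). It is convex, contains zero, and does not depend on $\tau$. By Arzelà–Ascoli, it is compact in $C^1\times C^1\times\mathbb R$.

Let $\mathcal L$ consist of the continuous linear functionals
$$\pm\big((1-q_i)A_{u_i}-q_iA_{v_i}\big)(w,w,t),\qquad(D-A_t)(w,w,t),\qquad-d,$$
for all $i$, $w$ and $t$.

**Lemma C.2.** *For each $\ell\in\mathcal L$, there is a vector $g_\ell$, independent of $o$, such that the profile of $(f,x,o)$ satisfies $\ell(A,D,d)\le\langle g_\ell,o-x\rangle+\tau M$.*

*Proof.* At $(w,w,t)$, the chain rule gives
$$(1-q_i)A_{u_i}-q_iA_{v_i}=(1-\varepsilon)\sum_{e\in V_i}\frac{q_i}{x_e}\,\mathbb E[\partial_eF(y)]\,(o_e-x_e).$$
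Concavity along $o^0$ gives
$$D-A_t\le(1-\varepsilon)\sum_{e\in V_0}\mathbb E[\omega\,\partial_eF(y)]\,(o_e-x_e).$$
For $-d$, apply Lemma B.1(c) to $z\mapsto F(\bar y+(1-\varepsilon)z)$ on $[0,1]^{V_0}$, ordered by decreasing $x_e$. This yields $d\ge\langle\gamma,o^0\rangle\ge\langle\gamma,o^0-x^0\rangle-\tau M$. ☐

### C.2 From Profiles to Tests

For positive rationals $\pi=(\pi_0,\dots,\pi_k)$, define the bounded set
$$W_\pi:=\Big\{(w,t)\in[0,1]^k\times[0,\infty):\ \pi_0t+\sum_{i\ge1}\pi_iw_i\le\pi_0+\sum_{i\ge1}\pi_iq_i\Big\}.$$

**Lemma C.3.** *Let $T$ be sufficiently large in terms of $m,\varepsilon,k,\pi$. If $(A,D,d)\in\mathcal K$ and $\ell(A,D,d)\le0$ for all $\ell\in\mathcal L$, then*
$$\max_{(w,t)\in W_\pi}A(w,w,t)>\kappa(m)H^*-\varepsilon.$$

*Proof.* The hypotheses say that $A$ is balanced in $a$, that $D\le A_t$ on the diagonal, and that $d\ge0$. By (P2), we have $0\le D\le1$, $\|\nabla_aD\|_\infty\le2C$ and $|D_t|\le2C/(1+t)$. We turn $(p,t)$ into one additional block of a test.

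*Step 1: remove the dependence on $p$ at $t=T$.* Let $G_1:=H(a,t,p(1-t/T))$. Its second partial derivatives are non-positive, except possibly
$$\partial_{a_j}\partial_tG_1\le-\frac{pD_{a_j}}T\le\frac{2C}T,\qquad\partial_t^2G_1\le-\frac{2pD_t}T\le\frac{4C}{T(1+t)}.$$
Also $\partial_tG_1\ge-2/T$. Put $K:=4C/\min\{q_k,\varepsilon\}\ge40$ and
$$\Omega(a,t):=\frac KT\left[t+t\Big(\frac k{1-m}-\sum_iw_i\Big)+\int_0^t\ln\frac{1+T}{1+r}\,dr\right].$$
The second derivatives of $\Omega$ are non-positive and offset both exceptions, and $\Omega_t\ge K/T$. Hence $G:=G_1+\Omega$ is DR and non-decreasing in $t$.

The function $G$ is also $m$-monotone. Indeed, for $(a,t,p)\le(a',t',p')$, the bound $D\le1$ gives
$$G_1(a',t',p')+\frac{t'}T\ge H\big(a',t',p'(1-t/T)\big)+\frac tT\ge m\Big(G_1(a,t,p)+\frac tT\Big).$$
The remainder $\Omega-t/T$ is a sum of non-negative non-decreasing functions and a multiple of $t(k/(1-m)-\sum_iw_i)$. This product is $m$-monotone, because its second factor lies between $mk/(1-m)$ and $k/(1-m)$.

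Since $K$ does not depend on $T$, we may take $T$ so large that $t\le T$ and $\Omega\le\varepsilon/2$ throughout $W_\pi$.

*Step 2: extend the range of $t$.* Let $\theta(s)$ be the convolution of $\min\{s,T\}$ with a smooth even probability density supported in $[-1,1]$. It is concave and non-decreasing. It equals $s$ for $s\le T-1$ and $T$ for $s\ge T+1$. Between these values, $T-\theta\le2\theta'$. Thus $1-\theta/T\le\theta'\le1$ for all $s\ge0$.

With $\tilde A:=A+\Omega$, define
$$\Phi(a,s):=\tilde A(a,\theta(s)),\qquad\Psi(a,s):=(1-\theta(s)/T)\,D(a,\theta(s)).$$
Then $\Phi+p\Psi=G(a,\theta(s),p)$ is $m$-monotone. It is DR because $G_t\theta''\le0$. The function $\Phi$ is balanced in $a$.

Choose a smooth $\nu$ with $0\le\nu'\le1$, $\nu(r)\ge\max\{r,0\}$, and $\nu(r)=0$ for $r\le-1/T$. Put
$$N(a,s):=\theta'(s)\,\nu\big((D-\tilde A_t)(a,\theta(s))\big).$$
These functions have three properties.

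1. $\Phi,\Psi,\Phi_s,N$ are regular by (P3), and $\Psi=\Phi_s=N=0$ for $s\ge T+1$.
2. $N=0$ near the diagonal $u=v$, since $D-\tilde A_t\le-K/T$ on it.
3. $\Phi_s+N$ is non-increasing and at least $\Psi$. Indeed, it equals $\theta'\cdot[\tilde A_t+\nu(D-\tilde A_t)]$. The bracket is at least $D\ge0$, and it is a non-decreasing function of the non-increasing quantities $\tilde A_t$ and $D$.

*Step 3: make small values of $p$ act like $s$.* Let $\zeta:=\varepsilon/5$. Take $\psi$ from Lemma B.2 with $\eta$ small, and put $\sigma(p):=\int_0^p\psi\le\min\{p,\eta\}$. Define
$$J_0:=\Phi+p\Psi+\int_0^{\sigma(p)}\big[\Phi_s(a,s+r)+N(a,s)-\Psi(a,s)\big]\,dr.$$
The integral vanishes for $s\ge T+1$. By property 1, its value and its second derivatives in $(a,s)$ are $O(\eta)$. Moreover,
$$\partial_pJ_0=(1-\psi)\Psi+\psi\cdot(\Phi_s+N)+\psi\cdot\big[\Phi_s(a,s+\sigma)-\Phi_s(a,s)\big].$$
By properties 1 and 3, the derivatives of this expression in $(a,s)$ are at most $O(\eta)$. Finally,
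$$\partial_p^2J_0=\psi'\cdot\big[\Phi_s(a,s+\sigma)+N-\Psi\big]+\psi^2\Phi_{ss}(a,s+\sigma)\le O(p|\psi'|)=O(\eta).$$

Set $J:=J_0+\zeta R$, where $R:=2-\exp(-\sum_iw_i-s-p)\in[1,2]$. All second partial derivatives of $R$ are negative, and they are bounded away from zero for $s\le T+1$. So $J$ is DR for small $\eta$. For $z\le z'$ we have $J(z')-mJ(z)\ge(1-m)\zeta-O(\eta)$. Hence, for small $\eta$, $J$ is $m$-monotone and $J>\Phi+p\Psi\ge0$.

*Step 4: form the new block.* Give it a small rational density $q_*$, the price $\pi_0/q_*$, and variables $u_*,v_*\in[0,1]$. Substitute
$$p=u_*,\qquad s=v_*(1-q_*)/q_*.$$
Its block mean is $w_*=q_*(s+p)$. Choose $q_*$ so small that $u_*=v_*$ and $s\le T+2$ force $\psi=1$ near $p$. By properties 1 and 2, $J_0=\Phi(a,s+p)$ near every diagonal point of the $k+1$ blocks. Thus $J$ is balanced and is an $m$-monotone test.

An affordable diagonal point of this test has $(w,s+p)\in W_\pi$, and hence $(w,\theta(s+p))\in W_\pi$. Its value is at most $\max_{W_\pi}A+\varepsilon/2+2\zeta$. Also $J(\mathbf1,\mathbf0)>H^*$. The inequality ${\rm gap}(J)\ge\kappa(m)$ now proves the lemma. ☐

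### C.3 Completing the Proof

Given $x$, round the numbers $\langle c,x^0\rangle/b,\ c(V_1)/b,\dots,c(V_k)/b$ up to positive multiples of $\varepsilon/(k+1)$. Call the result $\pi$. Then $\pi_0+\sum_{i\ge1}\pi_iq_i\le1+\varepsilon$. Consequently, only finitely many $\pi$ can occur for a given $k$, and $y(w,w,t)$ costs at most $(1+\varepsilon)b$ for $(w,t)\in W_\pi$. Choose $T=T(k)$ so that Lemma C.3 holds for all these $\pi$.

Fix $\pi$. By Lemma C.3, no member of $\mathcal K$ satisfies all the inequalities
$$\ell\le0\quad(\ell\in\mathcal L),\qquad A(w,w,t)-\kappa(m)H^*+\varepsilon\le0\quad((w,t)\in W_\pi).$$
By continuity, it suffices to impose them at rational points. By compactness, a finite subfamily already has no solution. Its left-hand sides map $\mathcal K$ onto a compact convex set disjoint from the non-positive orthant. Hence some non-negative rational combination of them is positive on $\mathcal K$.

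Evaluating at zero shows that the inequalities of the second kind have positive total weight. Normalize their weights $\mu_j$ to sum to one. We obtain
$$\kappa(m)H^*\le\sum_j\mu_jA(w^j,w^j,t^j)+\sum_\ell\lambda_\ell\,\ell(A,D,d)+\varepsilon\qquad\text{on }\mathcal K,\tag{4}$$
with finitely many terms and $\lambda_\ell\ge0$. These data do not depend on the instance or on $\tau$. Choose an admissible rational $\tau=\tau(k)$ such that $\tau M\sum_\ell\lambda_\ell\le\varepsilon$ for every $\pi$.

Let $y^{(k)}$ be $y(w^j,w^j,t^j)$ with probability $\mu_j$, and let $g^{(k)}:=\sum_\ell\lambda_\ell g_\ell$. Since $\kappa(m)\le1$, Lemmas C.1 and C.2 turn (4) into
$$\kappa(m)F(o')\le\mathbb EF(y^{(k)})+\langle g^{(k)},o-x\rangle+7\varepsilon.\tag{5}$$

Now take $k_1:=1$, and choose $k_{r+1}$ with $q_{k_{r+1}}\le\tau(k_r)$ for $r<1/\varepsilon$. These $1/\varepsilon$ choices omit pairwise disjoint sets of elements. Since $F$ is DR, the corresponding losses $F(o)-F(o')$ sum to at most $F(o)\le1$. Averaging (5) over the choices gives (2), where $y_x$ is the mixture of the $y^{(k_r)}$ and $g_x$ is the average of the $g^{(k_r)}$.

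By the formulas in Lemma C.2, each coordinate of $g_x$ is the expectation of a linear combination of $O(1)$ values of $F$. The coefficients are bounded, and the points are computable from $x$ and $\xi$. Sampling $\xi$ and one random set per point gives $\hat g_x$. ☐

## D Analysis of Seeded Comparison Ascent

*Proof of Corollary 3.2.1.* If $|{\rm OPT}|\le\varepsilon^{-4}$, the algorithm records OPT. Otherwise, order OPT greedily by marginal gain and let $Y$ be its first $\varepsilon^{-4}$ elements. Every other $e\in{\rm OPT}$ has
$$f(Y\cup\{e\})-f(Y)\le\varepsilon^4f(Y)\le\varepsilon^4f({\rm OPT}).$$
At most $\varepsilon^{-3}$ of these elements lie outside $V'$. The residual function $f':=f(Y\cup\cdot)$ is $m$-monotone, and its fractional optimum therefore satisfies $\Lambda\ge(1-\varepsilon)f({\rm OPT})$. If $V'$ is empty or $f'=0$, the seed suffices and the inner loop is skipped.

*Ascent.* Let $f_1:=\max_{|S|\le1}f'(S)\le\Lambda$. Subadditivity gives $f'\le nf_1$, so $\|\hat g_x\|_2\le\Gamma$ for a known $\Gamma=O(n^{3/2}f_1)$. With $\eta:=\sqrt n/(\Gamma\sqrt L)$, projected gradient ascent satisfies
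$$\sum_{l=1}^L\langle\hat g_{x_l},o-x_l\rangle\le\Gamma\sqrt{nL}$$
for every $o\in P'$ and every sequence of vectors of norm at most $\Gamma$ (Zinkevich, 2003). For a suitable $L=O(n^4)$, the right side is at most $\varepsilon\Lambda L$. Take $o$ to be a fractional optimum. By unbiasedness and (2), the vector $y_x$ of a uniformly random iteration has expected value at least $(\kappa(m)-9\varepsilon)\Lambda$.

*Rounding.* Scaling by $1-2\varepsilon$ retains at least that fraction of the value. Given $y_x$, the variable $X:=c(R)/b'$ has mean at most $1-\varepsilon$ and variance at most $\varepsilon^3$. The set $R$ splits into at most $1+2X$ sets of cost at most $b'$, so $f'(R)\le(1+2X)f({\rm OPT})$. When $X>1$, we have $1+2X\le5(X-\mathbb EX)^2/\varepsilon^2$. Discarding infeasible samples thus loses at most $5\varepsilon f({\rm OPT})$ in expectation. Altogether, the ratio is at least $\kappa(m)-17\varepsilon$.

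*Unknown $m$.* The function $\kappa$ is non-decreasing. It is also right-continuous on $[0,1)$, because adding an arbitrarily small positive constant to an $m$-monotone test makes it $m'$-monotone for some $m'>m$. Hence, for each integer $j\ge0$ with $j\varepsilon\le\kappa(1)$, there is a least $m_j$ with $\kappa(m_j)\ge j\varepsilon$.

Run Algorithm 1 for every $m_j<1$. Also run the $(1-1/e)$-approximation of Sviridenko (2004), which covers $m=1$ by Theorem 3.5. Every run returns a feasible set, and the best one achieves $\kappa(m)-18\varepsilon$. ☐

## E Proof of Theorem 3.3

Let $\delta:=1-m$. Let $J$ be an $m$-monotone test, scaled so that $J(\mathbf1,\mathbf0)=1$.

### E.1 Comparison with $\alpha(m)$

We first transfer the analysis of measured continuous greedy to tests. Put $y_i(t):=1-e^{-tq_i}$ and $\bar y(t):=1-e^{-t}$. By (1) and concavity,
$$\frac d{dt}h(y)=\sum_i(1-y_i)J_{u_i}(y,y)\ge J(\mathbf1,y)-h(y).$$
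Since $y(1)\le q$, it follows that
$${\rm gap}(J)\ge\int_0^1e^{t-1}J(\mathbf1,y(t))\,dt.\tag{6}$$
Lemma B.1(d) and $m$-monotonicity give
$$J(\mathbf1,v)\ge1-\delta\|v\|_\infty.\tag{7}$$
Substituting $J(\mathbf1,y)\ge1-\delta\bar y$ into (6) proves $\kappa(m)\ge\alpha(m)$.

Now let $0<m<1$. Put $\tau:=\delta/12$ and $N:=\lceil600/\delta^2\rceil$.

**Lemma E.1.** *There are $\eta\in[m\tau2^{-N},m\tau/2]$ and an $m$-monotone test $\hat J$ with the same densities and with $\hat J(\mathbf1,\mathbf0)=1$, such that ${\rm gap}(J)\ge(1-\delta\eta/25)\,{\rm gap}(\hat J)$ and*
$$\sum_{i\in I}(1-q_i)\,\partial_i\hat h(w)\ge-\tau\hat h(w)\quad\text{for all }w\text{ and all }I\subseteq I^*:=\{i:q_i\ge1-\eta\}.\tag{8}$$

*Proof.* For $1\le j\le N$, let $\eta_j:=m\tau2^{-j}$. Set $r^j_i:=(1-q_i)/(2\eta_j)$ if $1-q_i\le\eta_j$, and $r^j_i:=0$ otherwise. A geometric sum gives $\sum_jr^j\le\mathbf1$.

Because $J$ is DR, the loss $r\mapsto1-J(\mathbf1-r,\mathbf0)$ is superadditive and convex along non-negative rays. It is at most $1$, so some $r^j$ has loss at most $1/N$. Let $\eta:=\eta_j$ and $\beta:=\mathbf1-(2\eta/\tau)r^j$. Then
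$$J(\beta,\mathbf0)\ge1-\frac{2\eta}{\tau N}\ge1-\frac{\delta\eta}{25}.$$
Using coordinatewise products, define $\hat J(u,v):=J(\beta u,\beta v)/J(\beta,\mathbf0)$, with unchanged prices. The bound on the gap follows from $\beta w\le w$. On $I^*$ we have $\beta_i=1-(1-q_i)/\tau$. So (8) is Lemma B.1(a) for $h$ at $\beta w$, with direction $\beta(\mathbf1-q)\mathbf1_I$ and $L=1/\tau$. ☐

Until the last display of this subsection, write $J$ for $\hat J$. Put $z_i:=\min\{1,q_i/\tau\}$ and $\Gamma:=J(\mathbf1,z)$.

**Lemma E.2.** *For every $I\subseteq I^*$, we have $1-J(\mathbf1,\mathbf1_I)\le3\tau\Gamma/m$.*

*Proof.* Let $B:=\{i:q_i\le\tau\}$, which is disjoint from $I$. For $0\le t\le1/\tau$, let $w^-$ equal $0$ on $I$, $1-e^{-tq_i}$ on $B$, and $1$ elsewhere. Put $w^+:=w^-+\mathbf1_I$. Both vectors are at most $z$, so $m$-monotonicity gives $h(w^\pm)\le\Gamma/m$.

By (1) and DR,
$$\begin{aligned}\frac d{dt}h(w^-)&=\sum_{i\in B}(1-w^-_i)J_{u_i}(w^-,w^-)\ \ge\ J(\mathbf1,w^-)-J(w^+,w^-)\\&=\big[J(\mathbf1,w^-)-J(\mathbf1,w^+)\big]+\big[J(\mathbf1,w^+)-h(w^+)\big]+\big[h(w^+)-J(w^+,w^-)\big].\end{aligned}$$
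The first bracket is at least $1-J(\mathbf1,\mathbf1_I)$ by DR. The third is at least $\sum_{i\in I}J_{v_i}(w^+,w^+)\ge-\tau h(w^+)$, by (1) and (8).

For the second bracket, start at $(w^+,w^+)$ and raise the coordinates $u_i$, $i\in B$, to $1$ in decreasing order of $q_i$. Let $\gamma_i$ be the increments of $h$ when its coordinates are raised from $w^+$ in the same order. Along this path,
$$J_{u_i}(u,w^+)\ge J_{u_i}(u,u)=q_i\partial_ih(u).$$
The bracket is therefore at least $\sum_{i\in B}q_i\gamma_i\ge-\tau h(w^+)$, by the summation by parts in Lemma B.1(c).

Integrating over $[0,1/\tau]$ gives $\Gamma/m\ge\tau^{-1}\big(1-J(\mathbf1,\mathbf1_I)-2\tau\Gamma/m\big)$, as required. ☐

We now improve the integrand in (6).

*Case 1: $\Gamma\le2m$.* Lemma E.2 gives $J(\mathbf1,\mathbf1_I)\ge m+\delta/2$ for all $I\subseteq I^*$. Every level set of $y(t)$ with threshold between $1-e^{-t(1-\eta)}$ and $\bar y$ is such an $I$. This interval has length at least $\eta te^{-t}$. Lemma B.1(d) gives
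$$J(\mathbf1,y)\ge1-\delta\bar y+\delta\eta te^{-t}/2.$$
Hence (6) is at least $\alpha(m)+\delta\eta/(4e)$.

*Case 2: $\Gamma>2m$.* Write $y=\mu z+(1-\mu)y'$ with $\mu:=\tau\bar y$. Since $q_i\bar y\le y_i\le z_i$, we have $\mathbf0\le y'\le z$. Also $(1-\mu)y'_i\le\bar y-\mu$. This is immediate if $z_i=1$, and otherwise it follows from $y_i\le\tau t\le2\tau\bar y$. Concavity and (7) give
$$J(\mathbf1,y)\ge1-\delta\bar y+\mu(\Gamma-m).$$
Hence (6) is at least $\alpha(m)+m\tau(1-2/e)$.

In both cases, ${\rm gap}(\hat J)\ge\alpha(m)+\delta\eta/11$. By Lemma E.1, the original test has gap at least $\alpha(m)+\delta\eta/20$. Therefore
$$\kappa(m)\ge\alpha(m)+m\delta^2\,2^{-N}/240>\alpha(m).$$

### E.2 Comparison with $\chi$

Chen et al. (2026, Corollary 3) achieve $\chi-\varepsilon$ for all non-negative submodular functions under a cardinality constraint, using polynomially many queries. Theorems 3.4 and 3.5 thus give $0.46<\chi\le\kappa(0)<0.48$. It remains to prove $\kappa(m)>\kappa(0)$ for $m>0$.

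Return to the original test $J$, and let $X:=\{i:\min\{q_i,1-q_i\}<1/50\}$.

*Case 1: $J(\mathbf1_X,\mathbf0)\ge0.99$.* We use the map and the double-greedy comparison behind the $4/9$ bound of Aggarwal and Lu (2026). Put $p_i:=q_i/(1+q_i)$ on $X$ and $p_i:=0$ elsewhere. Starting from $(u,v)=(\mathbf1_X,\mathbf0)$, move the pairs $(u_i,v_i)$ linearly to $(p_i,p_i)$, one at a time, in increasing order of $q_i(1-q_i)$.

Throughout, $v\le u$. While pair $i$ moves, DR and (1) give
$$\begin{aligned}-\frac d{ds}J(u,v)&\le(1-p_i)q_i\,\partial_ih(v)-p_i(1-q_i)\,\partial_ih(u)\\&=\frac d{ds}h(v)+q_i(1-q_i)\frac d{ds}h(u).\end{aligned}$$
Integrate, and sum the last terms by parts using $h\ge0$. This gives $J(\mathbf1_X,\mathbf0)-h(p)\le h(p)+h(p)/50$. As $p\le q$, we obtain ${\rm gap}(J)\ge0.99/2.02>\kappa(0)+0.01$.

*Case 2: $J(\mathbf1_X,\mathbf0)<0.99$.* Apply Lemma B.1(c) to $J(\cdot,\mathbf0)$, placing $X$ first. Let $I:=\{i\notin X:\gamma_i>0\}$. Then $\sum_{i\in I}\gamma_i>0.01$, and
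$$J(u,v)\ge mJ(u\mathbf1_I,\mathbf0)\ge m\sum_{i\in I}\gamma_iu_i.$$
With $K:=200^{100}$, define
$$J':=J+m\sum_{i\in I}\gamma_i\left(\frac{w_i}{Kq_i}-u_i^{100q_i}v_i^{100(1-q_i)}\right).$$
All exponents are at least $2$. Each subtracted monomial is thus regular, is balanced, is at most $u_i$, and has non-negative second partial derivatives. Hence $J'$ is a test.

Each parenthesis equals $1/K$ at $(\mathbf1,\mathbf0)$. On the diagonal it is at most $(50w_i-(200w_i)^{100})/K\le1/(4K)$. With $\lambda:=m\sum_{i\in I}\gamma_i/K$, the inequality ${\rm gap}(J')\ge\kappa(0)$ yields
$${\rm gap}(J)\ge\kappa(0)(1+\lambda)-\lambda/4\ge\kappa(0)+m/(500K).$$

Both margins are independent of $J$, so $\kappa(m)>\kappa(0)\ge\chi$. ☐

## F Proof of Theorem 3.4

Choose an $m$-monotone test with $J(\mathbf1,\mathbf0)=1$ and ${\rm gap}(J)\le\kappa(m)+\varepsilon/4$.

*Flattening.* Let $E(u,v):=J(u,v)-h(w)$ and $r:=\|u-v\|_2$. By (1), $E$ and its gradient vanish on the diagonal. Regularity gives $|E|=O(r^2)$ and $\|\nabla E\|=O(r)$. Take $\psi$ from Lemma B.2, let $\zeta:=\varepsilon/8$, and put
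$$R(w):=2-e^{-\sum_iw_i},\qquad J_*:=J-\psi(r)E+\zeta R(w).$$
The Hessian of $J-\psi E$ is $(1-\psi)\nabla^2J+\psi\nabla^2[h(w)]+O(\eta)$. All second partial derivatives of $R$ in $(u,v)$ are negative and bounded away from zero. So $J_*$ is DR for small $\eta$.

The value and gradient of $\psi E$ are $O(\eta)$. For small $\eta$, the function $\zeta R-\psi E$ is therefore non-negative and non-decreasing, so $J_*$ is $m$-monotone. Also $J_*(\mathbf1,\mathbf0)\ge1$. Finally, there is $r_0>0$ such that $J_*=h(w)+\zeta R(w)$ whenever $r\le r_0$.

*The instances.* For a large integer $N$ that clears all denominators, take disjoint blocks $V_i$ of size $N\pi_i$. Choose a uniformly random $O_i\subseteq V_i$ of size $N\pi_iq_i$. Let $u_i(S)$ and $v_i(S)$ be the fractions of $O_i$ and $V_i\setminus O_i$ that lie in $S$. Define $f(S):=J_*(u(S),v(S))$, with the constraint $|S|\le N\langle\pi,q\rangle$. This function is non-negative, submodular and $m$-monotone. The set $\bigcup_iO_i$ is feasible and has value at least $1$.

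*Indistinguishability.* The block means are $w_i(S)=|S\cap V_i|/|V_i|$. Hence $f_0(S):=h(w(S))+\zeta R(w(S))$ does not depend on the sets $O_i$. Every feasible $S$ satisfies $\langle\pi,w(S)\rangle\le\langle\pi,q\rangle$, so $f_0(S)\le\kappa(m)+\varepsilon/2$.

For a fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr[f(S)\ne f_0(S)]\le e^{-2\gamma n}$ for large $n$, where $\gamma>0$ is a constant. Consider an algorithm making at most $e^{\gamma n}$ queries, fix its random choices, and run it on $f_0$. With probability $1-o(1)$, the two functions agree on all its queries and on its output. In that event its run on $f$ is identical. Since $f$ is bounded independently of $n$, its expected value is at most $\kappa(m)+\varepsilon/2+o(1)$ for some choice of the sets $O_i$. ☐

## G Proof of Theorem 3.5

Put $\delta:=1-m$, $s:=1-e^{-1/2}$ and $\rho:=1-1/e=2s-s^2$. Take the ground set $\{a_1,a_2\}\cup B_1\cup B_2$ with $|B_1|=|B_2|=r$. For a set $S$, let $X_i$ indicate $a_i\in S$, let $Z_i$ indicate $S\cap B_i\ne\emptyset$, and let $Z:=\max\{Z_1,Z_2\}$. For parameters $0\le\nu\le\min\{\delta,\lambda\}$, define
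$$f:=mZ+\nu\sum_{i=1}^2Z_i(1-X_i)+(\delta-\nu)Z(1-X_1X_2)+\lambda\big(X_1+X_2-(1+\delta)X_1X_2\big).$$

Each term is non-negative and submodular. For the middle terms, this holds because they multiply a non-decreasing and a non-increasing non-negative submodular function on disjoint ground sets.

The function $f$ is $m$-monotone. Adding an element of $B_1\cup B_2$ never decreases it. Adding the first of $a_1,a_2$ changes it by at least $\lambda-\nu\ge0$. Adding the second takes it from at most $Z+\lambda$ to exactly $m(Z+\lambda)$. This last step occurs at most once along any chain.

Let $O$ consist of $a_2$ and one element of $B_1$, so that $f(O)=1+\lambda$. Use the blocks $\{a_1,a_2\}$ and $B_1\cup B_2$, with $q=(1/2,1/(2r))$ and $\pi=(r^{-2},1)$. Let $J(u,v)$ be $F$ at the point that equals $u_i$ on the element of $O$ in block $i$ and $v_i$ on the rest of that block. The symmetries of $f$ act transitively on each block, so $J$ is balanced.

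An affordable $w$ has $w_2\le1/(2r)+1/(2r^2)$. As $r\to\infty$, this gives $\mathbb EZ_i\le s+o(1)$ and $\mathbb EZ\le\rho+o(1)$. Thus $h(w)\le\phi(w_1)+o(1)$, where
$$\phi(x):=m\rho+2\nu s(1-x)+(\delta-\nu)\rho(1-x^2)+\lambda\big(2x-(1+\delta)x^2\big).$$
Choose
$$\lambda:=\frac{s\,(\nu+(\delta-\nu)\rho)}{1-(1+\delta)s}.$$
The concave function $\phi$ is then maximized at $x=s$, and
$$\phi(s)=(1+\lambda)(\rho-\delta s^2)+(\delta-\nu)s^2/e.$$
Provided that $\lambda\ge\nu$, we conclude that
$$\kappa(m)\le\rho-\delta s^2+(\delta-\nu)s^2/e.\tag{9}$$

For $\nu=\delta$, the condition $\lambda\ge\nu$ holds when $m\le3-1/s=0.4585\ldots$. Then (9) is the second bound of the theorem.

For any $m$, take $\nu=0.53\delta$. Then $\lambda\ge\delta s(0.53+0.47\rho)/(1-s)\ge0.536\delta\ge\nu$. Now (9) gives
$$\kappa(m)\le\rho-\delta s^2(1-0.47/e)\le\rho-0.128\,\delta,$$
which implies the first bound. ☐

**Comparison with the earlier bound.** By definition,
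$$\rho_{\rm card}(m)=\min_{a\in[0,1]}\frac{\max_{x\in[0,1]}\{a(mx^2+2x-2x^2)+2(1-a)(1-e^{x-1})(1-\delta x)\}}{\max\{1,2(1-a)\}}.$$
Taking $x=0$ for $a\le1/2$ and $x=0.43$ for $a\ge1/2$ gives $\rho_{\rm card}(m)\ge\min\{1-1/e,\ 0.49+0.18m\}$. Use the second bound of Theorem 3.5 for $m\le0.45$ and the first bound otherwise. In both ranges, the result is strictly below $\rho_{\rm card}(m)-(1-m)/512$ whenever $m<1$.
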